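\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\diag}{diag}

\title{Sharp asymptotic bounds and Unique-Games hardness\\
for nearly $k$-colorable perfect graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum $k$-colorable subgraph (M$k$CS) problem and the $k$-clique cover problem on perfect graphs with $n$ vertices.
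Barkel and Sotirov showed that a semidefinite programming bound $\theta_k$ lies between their optimal values $\alpha_k$ and $\Psi_k$.
We determine asymptotically what $\theta_k$ reveals about both values when it is close to $n$.
Let $\Phi_k(\eps)=k\eps/2$ for $\eps\le 2/k^2$, and $\Phi_k(\eps)=\sqrt{2\eps}-1/k$ otherwise.
If $\theta_k\ge(1-\eps)n$, then all but a fraction $\Phi_k(\eps)+3\eps$ of the vertices can be $k$-colored in polynomial time.
Our main result is that this guarantee is optimal up to a factor $1+o(1)$ as $k\to\infty$ and $\eps\to0$, at any relative rate.
There are perfect graphs that attain it, and improving on it is Unique-Games-hard, even under the promise $\alpha_k\ge(1-\eps)n$.
On the other side, $\theta_k\le(1-\eps)n$ implies $\Psi_k\le(1-\eps^2/2)n$.
When $k$ is part of the input, this is optimal in the same two senses as $\eps\to0$.
We also obtain an approximate Greene--Kleitman theorem for all perfect graphs, namely $(n-\alpha_k)^2\le 2n(n-\Psi_k)$, in which the constant $2$ is best possible.
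\end{abstract}

\section{Introduction}
The maximum $k$-colorable subgraph (M$k$CS) problem asks for the largest number $\alpha_k(\mc G)$ of vertices of a graph $\mc G$ that can be covered by $k$ stable sets.
Its combinatorial dual is the $k$-clique cover problem, in which one pays $k$ for each chosen clique and $1$ for each vertex outside the chosen cliques.
The minimum cost is denoted by $\Psi_k(\overline{\mc G})$.
The two values agree on comparability graphs and their complements, by the theorems of Greene and Kleitman \cite{GK} and Greene \cite{Greene}.
Lov\'asz \cite{Lovasz83} called a graph $k$-perfect if they agree on all its induced subgraphs, and he asked whether they can be computed efficiently on perfect graphs.

For $k=1$, this is possible by Semidefinite Programming (SDP), see \cite{GLS}.
For general $k$, Barkel and Sotirov \cite{BS} proved that the matrix-lifting bound $\theta_k(\mc G)$ of Kuryatnikova, Sotirov and Vera \cite{KSV} satisfies
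\begin{equation}\label{eq:sandwich}
\alpha_k(\mc G)\le\theta_k(\mc G)\le\Psi_k(\overline{\mc G}).
\end{equation}
This answers the question of Lov\'asz for $k$-perfect graphs.
Related sandwich theorems appear in \cite{CCOT}.

A perfect graph need not be $k$-perfect, and exact computation is hard in general.
The M$k$CS problem is $\mc{NP}$-hard on split graphs when $k$ is part of the input \cite{YG}, and on perfect graphs when $k=2$ \cite{AKKLR}.
DeHaan and Friggstad \cite{DF} strengthened the latter result to APX-hardness.
They also gave an approximation scheme for chordal graphs, and noted that the greedy algorithm has ratio $1-1/\mathrm e$ on perfect graphs.
The $k$-clique cover problem is, after complementation, a case of rent-or-buy coloring \cite{FHN}.

These results say little about perfect graphs that are nearly $k$-colorable.
A perfect graph with $\alpha_k(\mc G)=n$ can be colored completely in polynomial time.
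If instead $\alpha_k(\mc G)=0.999\,n$, then the greedy ratio guarantees only about $0.63\,n$ colored vertices.
The range close to $n$ is also the one in which bounds on $\alpha_k(\mc G)$ are used to bound the chromatic number \cite{BS,KSV}.
In this range, we give asymptotically exact answers to both parts of the question of Lov\'asz.

\subsection{Main results and outline}
We measure the three parameters in \eqref{eq:sandwich} by their relative distances to $n$:
\[
a_k(\mc G):=1-\frac{\alpha_k(\mc G)}n,\qquad
t_k(\mc G):=1-\frac{\theta_k(\mc G)}n,\qquad
p_k(\mc G):=1-\frac{\Psi_k(\overline{\mc G})}n .
\]
Then \eqref{eq:sandwich} reads $p_k\le t_k\le a_k$. Define the increasing function
\[
\Phi_k(\eps):=\begin{cases}k\eps/2&\text{if }0\le\eps\le 2/k^2,\\ \sqrt{2\eps}-1/k&\text{if }\eps\ge 2/k^2.\end{cases}
\]
We first prove, by polynomial-time rounding, that every perfect graph satisfies
\begin{equation}\label{eq:upper}
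a_k\le\sqrt{2p_k}\qquad\text{and}\qquad a_k\le\Phi_k(t_k)+3t_k,
\end{equation}
see Theorem~\ref{thm:upper}.
Thus, the SDP bound places $a_k$ in the interval $[t_k,\Phi_k(t_k)+3t_k]$, and $p_k$ in the interval $[t_k^2/2,t_k]$.
Since $\Phi_k(\eps)/\eps\ge\min\{k/2,1/\sqrt{2\eps}\}$, the term $3t_k$ is of lower order when $k$ is large and $t_k$ is small.

Our main contribution is that both intervals are asymptotically optimal.
Fix $\eta>0$.
For every sufficiently large fixed $k$ and every sufficiently small $\eps$, it is Unique-Games-hard (UG-hard) to distinguish perfect graphs with $a_k\le\eps$ from those with $a_k\ge(1-\eta)\Phi_k(\eps)$, see Theorem~\ref{thm:main}.
No relation between $k$ and $\eps$ is required.
For sufficiently small $\eps$, and with $k$ part of the input, it is also UG-hard to distinguish perfect graphs with $p_k\ge\eps$ from those with $p_k\le(1+\eta)\eps^2/2$, see Theorem~\ref{thm:cover}.
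Both reductions also yield perfect graphs on which $\theta_k$ has the corresponding gap.
These examples, like \eqref{eq:upper}, need no complexity assumption.

UG-hardness implies $\mc{NP}$-hardness under the Unique Games Conjecture of Khot \cite{Khot}, of which a proof is given in the recent preprint \cite{OpenAI}.
Given that result and $\mc P\ne\mc{NP}$, no polynomial-time bound has an asymptotically better worst-case guarantee than $\theta_k$ in these ranges, see Corollary~\ref{cor:optimal}.

The linear part of $\Phi_k$ is related to vertex cover in $k$-partite hypergraphs.
For that problem, Lov\'asz \cite{Lovasz75} obtained the ratio $k/2$, Aharoni, Holzman and Krivelevich \cite{AHK} found a matching integrality gap, and Guruswami, Sachdeva and Saket \cite{GSS} proved matching UG-hardness.
From these works we take the ideas of correlated thresholds and of biases spread over an interval.
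A $k$-partite hypergraph can be encoded in a perfect graph by attaching heavy auxiliary vertices to its hyperedges.
However, these vertices then dominate $n$, and one loses control of $\eps$.
Our new ingredient is a tree of auxiliary vertices that adds up many small contributions, has negligible total weight, and still cannot be cut cheaply.
The graph is perfect because its complement is glued from cobipartite graphs, an operation that is used in \cite{CPTT} for a different purpose.
The analysis uses biased long codes and Friedgut's theorem, following \cite{DS,KR}.

Section~\ref{sec:theta} proves \eqref{eq:upper}, and Section~\ref{sec:ug} provides two lemmas on unique games.
Sections~\ref{sec:main} and~\ref{sec:cover} contain the reductions for the M$k$CS problem and the $k$-clique cover problem, respectively.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$ and $s_+:=\max\{s,0\}$.
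The all-ones vector is $e$, and $x(\mc S):=\sum_{i\in\mc S}x_i$.
Inequalities and floors of vectors are taken entrywise.
The clique number is denoted by $\omega$.

We use the following facts on perfect graphs, see \cite[Chapter 9]{GLS}.
Perfection is preserved by complementation, by gluing two graphs along a clique, and by substituting a clique or a stable set for a vertex.
The stable set polytope of a perfect graph is described by the nonnegativity and clique inequalities.
Optimal colorings and maximum weight cliques of perfect graphs can be found in polynomial time.

\section{Graph parameter $\theta_k(\mc G)$ on perfect graphs}\label{sec:theta}
Let $\mc G=(\mc V,\mc E)$ have $n$ vertices, and let $k\in[n-1]$. The bound from \cite{BS,KSV} is
\[
\theta_k(\mc G):=\max\left\{e^\top x:\ \begin{pmatrix}k&x^\top\\x&X\end{pmatrix}\succeq\mathbf 0,\ \ x=\diag(X)\le e,\ \ X\ge\mathbf 0,\ \ X_{ij}=0\ \ \forall\{i,j\}\in\mc E\right\}.
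\]
The definition of the $k$-clique cover problem gives
\begin{equation}\label{eq:packing}
n\,p_k(\mc G)=\max\Big\{\sum_i(|\mc Q_i|-k):\ \mc Q_1,\mc Q_2,\dots\text{ are pairwise disjoint cliques}\Big\}.
\end{equation}
On perfect graphs, the SDP relaxation reduces to a linear program; compare the $k$-fold theta body in \cite{CCOT}.

\begin{lemma}\label{lem:lp}
If $\mc G$ is perfect, then $\theta_k(\mc G)=\max\{e^\top x: 0\le x\le e,\ x(\mc Q)\le k\text{ for all cliques }\mc Q\}$.
An optimal $x$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Evaluating the semidefinite constraint at $(1,-\mathbf 1_{\mc Q})$ gives $x(\mc Q)\le k$, as in \cite{BS}.
Conversely, if $x$ is feasible for the linear program, then $x/k=\E[\mathbf 1_{\mc S}]$ for a random stable set $\mc S$.
The matrix $X=k\,\E[\mathbf 1_{\mc S}\mathbf 1_{\mc S}^\top]$ is then feasible and has diagonal $x$.
The clique inequalities can be separated in polynomial time, so the ellipsoid method applies.
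\end{proof}

Next, we analyze two rounding procedures.

\begin{proposition}\label{prop:greedy}
If $\mc G$ is perfect, then one can $k$-color all but $\sqrt{2p_k(\mc G)}\,n$ vertices in polynomial time.
\end{proposition}
\begin{proof}
Partition $\mc V$ by repeatedly removing a maximum clique.
If vertex $i$ lies in the part $\mc Q$, set $u_i:=(1-k/|\mc Q|)_+$.
Then $e^\top u\le np_k$ by \eqref{eq:packing}.
For $s\in[0,1)$, the set $\mc V_s:=\{i:u_i\le s\}$ is what remains after all parts of size greater than $k/(1-s)$ have been removed.
Hence, $\omega(\mc G[\mc V_s])\le k/(1-s)$.
The $k$ largest classes of an optimal coloring of $\mc G[\mc V_s]$ therefore contain at least $(1-s)|\mc V_s|\ge|\mc V_s|-sn$ vertices.

There are at most $n+1$ distinct sets $\mc V_s$.
Suppose that the best of the resulting colorings leaves $\delta n$ vertices of $\mc G$ uncolored.
Then $|\{i:u_i>s\}|\ge(\delta-s)n$ for all $s\in[0,1)$.
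Integration over $[0,\delta)$ gives $e^\top u\ge\delta^2n/2$.
\end{proof}

\begin{proposition}\label{prop:round}
Let $m\ge h\ge4$ be even integers with $m+1\ge kh/(h-2)$.
If $\mc G$ is perfect, then one can $k$-color all but a fraction $\frac h2\,t_k(\mc G)+\frac{m-h}{hk}$ of the vertices in time polynomial in $n$ and $m$.
\end{proposition}
\begin{proof}
Let $x$ be optimal in Lemma~\ref{lem:lp}, and let $u:=e-x$.
Then $e^\top u=nt_k$, and $|\mc Q|-k\le u(\mc Q)$ for every clique $\mc Q$.
Every clique in $\mc V':=\{i:u_i<2/h\}$ has fewer than $kh/(h-2)$ vertices.
We can thus partition $\mc V'$ into $m$ possibly empty stable sets, which we group into $m/2$ pairs.

Write $m/h=j+\varphi$, where $j\ge1$ is an integer and $\varphi\in[0,1)$.
Let $N=j+1$ with probability $\varphi$, and $N=j$ otherwise.
Assign to each of the first $h/2$ pairs the interval $[1-\varphi,1]$ if $N=j+1$, and $[0,1-\varphi]$ if $N=j$.
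Assign $[0,1]$ to the other pairs.
Independently, draw $y$ uniformly from $[0,1]$.
The two stable sets of a pair with interval $[b,b']$ receive the thresholds
\[
\tfrac2h\big(b+(b'-b)y\big)\qquad\text{and}\qquad\tfrac2h\big(b'-(b'-b)y\big).
\]
Each threshold is uniformly distributed on $[0,2/h]$, and the $m$ thresholds add up to $N$.

Keep the vertices $i\in\mc V'$ for which $u_i$ is smaller than the threshold of their stable set.
Every vertex $i\in\mc V$ is discarded with probability at most $hu_i/2$.
A clique $\mc Q$ of kept vertices satisfies $|\mc Q|-k\le u(\mc Q)<N$.
Color the kept vertices with $k+N-1$ colors, and discard the $N-1$ smallest classes.
This loses at most $(N-1)n/k$ further vertices.
Since $\E N=m/h$, the bound holds in expectation.
Only $O(n)$ distinct sets of kept vertices can occur, and we try them all.
\end{proof}

\begin{theorem}\label{thm:upper}
Every perfect graph satisfies $a_k\le\min\{\sqrt{2p_k},\ \Phi_k(t_k)+3t_k\}$, and a partial $k$-coloring with this guarantee can be found in polynomial time.
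In particular, $p_k\ge t_k^2/2$.
\end{theorem}
\begin{proof}
The first bound is Proposition~\ref{prop:greedy}, and with $t_k\le a_k$ it gives the last claim.
If $t_k\le2/k^2$, apply Proposition~\ref{prop:round} with $h=m$ equal to the even number in $\{k+2,k+3\}$.
This gives the fraction $(k+3)t_k/2$.

Otherwise, $b:=\sqrt{2/t_k}<k$.
Let $h$ be the even integer in $[b+2,b+4)$, and let $m$ be the smallest admissible integer.
Then $m\le\max\{h,\,kh/(h-2)+1\}$, and so
\[
\frac h2t_k+\frac{m-h}{hk}\le\Big(\frac1b+\frac4{b^2}\Big)+\Big(\frac1b+\frac1{b^2}-\frac1k\Big)=\Phi_k(t_k)+\frac52t_k.\qedhere
\]
\end{proof}

\section{Unique games}\label{sec:ug}
A \emph{unique game} $\Gamma$ consists of a finite set $W$, a label set $[R]$, fixed-point-free permutations $v\mapsto v^d$ of $W$ for $d\in[D]$, and permutations $\pi_{v,d}$ of $[R]$ for $(v,d)\in W\times[D]$.
A labeling $\lambda:W\to[R]$ satisfies the pair $(v,d)$ if $\pi_{v,d}(\lambda(v))=\lambda(v^d)$.
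The value $\val(\Gamma)$ is the largest fraction of pairs that one labeling satisfies.
Random choices of $v$ and $d$ are always uniform.
For a vector $f$ indexed by $[R]$, we define the vector $f^{v,d}$ by $f^{v,d}(\pi_{v,d}(\ell)):=f(\ell)$.

The Unique Games Conjecture \cite{Khot} states that for every $\xi>0$ there is an $R$ for which it is $\mc{NP}$-hard to distinguish $\val(\Gamma)\ge1-\xi$ from $\val(\Gamma)\le\xi$.
As usual, the constraint graph may be taken bipartite and regular, cf.~\cite{KR}.
Splitting it into perfect matchings gives the form above.
We call a gap problem \emph{UG-hard} if, for some $\xi>0$ and every fixed $R$, this distinguishing problem reduces to it in polynomial time.

Games of arbitrarily small value exist unconditionally.
For example, if $|W|=2$, $D=R$ and $\pi_{v,d}$ is the cyclic shift by $d$, then $\val(\Gamma)=1/R$.

\begin{lemma}\label{lem:list}
If $\mc L_v\subseteq[R]$ and $|\mc L_v|\le J$ for all $v\in W$, then $\PP_{v,d}[\pi_{v,d}(\mc L_v)\cap\mc L_{v^d}\ne\emptyset]\le J^2\val(\Gamma)$.
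\end{lemma}
\begin{proof}
Choose labels independently and uniformly from the nonempty lists.
Since $v\ne v^d$, each pair in the event is satisfied with probability at least $1/J^2$.
\end{proof}

For real $s\ge0$, let $\mu_s$ be the distribution of $\lfloor y+se\rfloor\in\Z_{\ge0}^R$, where $y$ is uniform on $[0,1)^R$.
If $s=j+p$ with $j\in\Z$ and $p\in[0,1)$, then $\mu_s$ is the $p$-biased product measure on the cube $je+\{0,1\}^R$.
A family $\mc F\subseteq\Z_{\ge0}^R$ is \emph{down-closed} if $0\le f'\le f\in\mc F$ implies $f'\in\mc F$ for integer $f'$.
In that case, $\mu_s(\mc F)$ is continuous and non-increasing in $s$.

The total influence $I$ of an event in a $p$-biased cube is the expected number of coordinates whose flip changes membership in the event.
We need two known results.
By the Margulis--Russo formula, the measure of a decreasing event has derivative $-I$ with respect to $p$, see \cite[Section 8.4]{OD}.
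By Friedgut's theorem \cite{Friedgut}, see also \cite{DS}, for every $\kappa>0$ there is a $J(\kappa)$ with the following property.
If $p\in[\kappa,1-\kappa]$ and $I\le1/\kappa$, then the event differs in measure at most $\kappa$ from an event that depends on at most $J(\kappa)$ coordinates.

The next lemma shows that averaging over a game of small value makes down-closed families almost constant.

\begin{lemma}\label{lem:mix}
For every integer $M\ge1$ and every $\zeta>0$, there is a $\xi>0$, independent of $R$, such that the following holds.
Let $\val(\Gamma)\le\xi$, let $(\mc F_v)_{v\in W}$ be down-closed families, and let $g_v(f):=\PP_d[f^{v,d}\in\mc F_{v^d}]$. Then
\[
\int_0^M\E_v\Var_{\mu_s}(g_v)\,\mathrm ds\le\zeta.
\]
\end{lemma}
\begin{proof}
Fix $\kappa\in(0,1/2)$, and let $J:=J(\kappa)$.
Call $(v,s)$ good if the fractional part of $s$ lies in $[\kappa,1-\kappa]$ and $\mc F_v$ has total influence at most $1/\kappa$ under $\mu_s$.
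The total influence has integral at most $1$ over each interval $[j,j+1]$.
Hence, for each $v$, the $s\in[0,M]$ for which $(v,s)$ is not good have measure at most $3\kappa M$.
Let $\mc J_{v,s}$ be the set of coordinates given by Friedgut's theorem if $(v,s)$ is good, and the empty set otherwise.

The variance of $g_v$ is the average, over independent $d$ and $d'$, of the covariance of the events $f^{v,d}\in\mc F_{v^d}$ and $f^{v,d'}\in\mc F_{v^{d'}}$.
Suppose that $(v^d,s)$ and $(v^{d'},s)$ are good, and that
\begin{equation}\label{eq:disjoint}
\pi_{v,d}^{-1}(\mc J_{v^d,s})\cap\pi_{v,d'}^{-1}(\mc J_{v^{d'},s})=\emptyset .
\end{equation}
Then the two approximating events are independent, so the covariance is at most $2\kappa$.
For fixed $s$ and $d'$, apply Lemma~\ref{lem:list} to the lists $\mc J_{v,s}\cup\pi_{v,d'}^{-1}(\mc J_{v^{d'},s})$.
It shows that \eqref{eq:disjoint} fails for at most a fraction $4J^2\xi$ of the pairs $(v,d)$.
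The integral is thus at most $M(8\kappa+4J^2\xi)$.
Now choose $\kappa$, and then $\xi$, sufficiently small.
\end{proof}

\section{Hardness of the M$k$CS problem}\label{sec:main}
In this section, we turn a unique game into a vertex-weighted perfect graph $\mc H$ (Section~\ref{sec:construction}), analyze the cost of reducing its clique number (Sections~\ref{sec:complete} and~\ref{sec:sound}), and combine copies of $\mc H$ (Section~\ref{sec:assembly}).

The idea is as follows.
A large clique of $\mc H$ selects one state at each node of a tree with $r$ leaves.
A leaf state carries an amount between $0$ and $U/r$, and the inner states add up these amounts.
If the total reaches $j$, then $j$ further vertices can join the clique.
A good labeling prevents this at a cost of about $U^2/(2r)$.
If the game has small value, then lowering the total by one costs about one unit of weight, wherever in the tree this is attempted.

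\subsection{The construction}\label{sec:construction}
The parameters are integers $B,r\ge2$ and reals $U\in[1,r]$ and $\eta\in(0,1)$. We set
\[
M:=\lceil U\rceil,\qquad L:=\lceil\log_Br\rceil,\qquad\gamma:=\eta/L,\qquad\beta:=(\gamma/2)^B .
\]
Take a rooted tree with levels $0,\dots,L$, in which level $i$ has $\lceil r/B^i\rceil$ nodes.
Level $0$ consists of the leaves, and each node on a level $i\ge1$ has between $1$ and $B$ children on level $i-1$.
For a node $\nu$, let $U_\nu$ be $U/r$ times the number of leaves in its subtree.
Let $m_\nu:=1$ for leaves, and $m_\nu:=M$ for inner nodes. Then
\begin{equation}\label{eq:K}
K:=\sum_\nu m_\nu\le r+M\Big(\frac r{B-1}+L\Big).
\end{equation}

Each node has a finite set of weighted \emph{states}.
A state may have an \emph{offer}, and it may send a \emph{request} to each child of its node.
Offers and requests are elements of $W\times\Z_{\ge0}^R$.
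A state \emph{meets} the request $(v,f)$ if $f=0$, or if it has an offer $(v,f')$ with $f'\ge f$.
There are three kinds of states.
\begin{itemize}
\item Every node has a \emph{null state} of weight $1$, without offer or requests.
\item A leaf $\nu$ has a state for each $(v,f)\in W\times\{0,1\}^R$.
Its offer is $(v,f)$, and its weight is $|W|^{-1}\int_0^{U_\nu}\mu_s(f)\,\mathrm ds$.
\item For an inner node $\nu$ with children $c=1,\dots,b$, consider the following experiment.
Draw, independently and uniformly, $v\in W$, $y\in[0,1)^R$, and for each child $d_c\in[D]$ and $\tilde s_c\in[-\gamma U_c,U_c]$.
Put $s_c:=(\tilde s_c)_+$ and
\[
f_c:=\lfloor y+(s_1+\dots+s_c)e\rfloor-\lfloor y+(s_1+\dots+s_{c-1})e\rfloor .
\]
Each outcome $\sigma=(v,(d_c,f_c)_{c\in[b]})$ of positive probability is a state of weight $U_\nu\beta^{-2}\PP[\sigma]$.
It offers $(v,\sum_cf_c)$, and it sends the request $(v^{d_c},f_c^{v,d_c})$ to child $c$.
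\end{itemize}
Given the $s_c$, the vector $f_c$ has distribution $\mu_{s_c}$, and $\sum_cf_c$ has distribution $\mu_{s_1+\dots+s_b}$.
In particular, $f_c\le m_ce$ and $\sum_cf_c\le Me$.

The graph $\mc H$ contains $m_\nu$ copies of each state of each node $\nu$, and every copy has the weight of its state.
It also contains $M$ \emph{bonus vertices} of weight $1$, numbered $1,\dots,M$.
Any two vertices are adjacent, except for the following pairs:
\begin{enumerate}[(N1)]
\item copies of two different states of the same node;
\item a copy of a state $\sigma$, and a copy of a state of a child $c$ that fails to meet a request of $\sigma$ to $c$;
\item bonus vertex $j$, and a copy of a root state that has no offer $(v,f)$ with $f\ge je$.
\end{enumerate}
We denote the weight vector by $w$ and the total weight by $w(\mc H)$.
For fixed parameters and fixed $R$, the size of $\mc H$ is polynomial in $|W|$ and $D$.

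\begin{lemma}\label{lem:perfect}
The graph $\mc H$ is perfect, and $w(\mc H)\le K+3M^2L(2L/\eta)^{2B}$.
\end{lemma}
\begin{proof}
The copies arise by substituting cliques for vertices, so it suffices to prove perfection with one copy of each state.
In the complement, the states of a node form a clique.
Every other edge joins states of a node and of one of its children, or joins a root state and a bonus vertex.
Starting from the root, the complement is therefore built by repeatedly gluing on a cobipartite graph along a clique.
Hence it is perfect.

The null states contribute weight $K$, the bonus vertices $M$, and the remaining leaf states $U$.
The remaining states contribute $MU\beta^{-2}$ on each of the $L$ inner levels.
\end{proof}

\subsection{Completeness}\label{sec:complete}
A \emph{fractional labeling} assigns a probability vector $\lambda_v\in\mathbb R^R$ to each $v\in W$.
It violates the pair $(v,d)$ if $(\lambda_v)^{v,d}\ne\lambda_{v^d}$.
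Ordinary labelings correspond to unit vectors.
The uniform choice $\lambda_v=e/R$ violates no pair, in any game.

\begin{lemma}\label{lem:complete}
Suppose that a fractional labeling violates at most a fraction $\xi$ of the pairs.
Then there is a vector $0\le x\le e$ such that $x(\mc Q)\le K$ for all cliques $\mc Q$ of $\mc H$, and
\[
w^\top(e-x)\le\frac{U^2}{2r}+B\xi\,w(\mc H).
\]
If the labeling is ordinary, then $x$ is binary.
\end{lemma}
\begin{proof}
Set $x=1-\IP{\lambda_v}f$ on a leaf state $(v,f)$.
Set $x=0$ on the copies of an inner state for which some pair $(v,d_c)$ is violated, and $x=1$ on all other vertices.
The mean of $\IP{\lambda_v}f$ under $\mu_s$ is $s$, so each leaf contributes $(U/r)^2/2$ to $w^\top(e-x)$.
The experiment at an inner node uses a violated pair with probability at most $B\xi$.
This proves the bound on the cost.

Let $\mc Q$ be a clique, and let $\mc Q_\nu$ be the set of its vertices at node $\nu$.
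By (N1), a nonempty $\mc Q_\nu$ consists of copies of a single state $\sigma_\nu$.
Let $S_\nu$ be the sum of the nonnegative numbers $m_{\nu'}-x(\mc Q_{\nu'})$ over all nodes $\nu'$ in the subtree of $\nu$.
We claim that
\begin{equation}\label{eq:slack}
S_\nu\ge\IP{\lambda_v}f\qquad\text{whenever $\mc Q_\nu\neq\emptyset$ and $\sigma_\nu$ offers $(v,f)$.}
\end{equation}
For leaves, this is the definition of $x$.
Let $\sigma_\nu=(v,(d_c,f_c)_c)$ be an inner state.
If it uses a violated pair, then $S_\nu\ge M\ge\IP{\lambda_v}f$.
Otherwise, it suffices to show $S_c\ge\IP{\lambda_v}{f_c}$ for each child $c$.
This is clear if $f_c=0$.
If $\mc Q_c=\emptyset$, it follows from $S_c\ge m_c$.
In the remaining case, $\sigma_c$ offers some $(v^{d_c},f')$ with $f'\ge f_c^{v,d_c}$, by (N2).
Induction gives $S_c\ge\IP{\lambda_{v^{d_c}}}{f_c^{v,d_c}}=\IP{\lambda_v}{f_c}$, which proves \eqref{eq:slack}.

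If $\mc Q$ contains $j$ bonus vertices, then $x(\mc Q)=K-S_{\rm root}+j$.
It remains to show $S_{\rm root}\ge j$ for $j\ge1$.
If $\mc Q_{\rm root}=\emptyset$, then $S_{\rm root}\ge M\ge j$.
Otherwise, $\sigma_{\rm root}$ offers some $(v,f)$ with $f\ge je$ by (N3), and \eqref{eq:slack} applies.
\end{proof}

\subsection{Soundness}\label{sec:sound}
\begin{lemma}\label{lem:sound}
There is a $\xi>0$, depending only on $B,r,U$ and $\eta$, such that if $\val(\Gamma)\le\xi$, then every vertex set $\mc Z$ of $\mc H$ satisfies
\[
w(\mc Z)+\omega(\mc H-\mc Z)\ge K+(1-3\eta)U-1 .
\]
\end{lemma}
\begin{proof}
Taking a vertex of weight $1$ out of $\mc Z$ does not increase the left-hand side.
We may thus assume that $\mc Z$ contains no bonus vertex and no copy of a null state.
Call a state \emph{hit} if one of its copies is in $\mc Z$.
Let $z_\nu$ be the total weight of the hit states of $\nu$, so that $\sum_\nu z_\nu\le w(\mc Z)$.

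Working upwards from the leaves, call a state \emph{alive} if it is not hit and each of its requests is met by an alive state of the corresponding child.
Null states are alive.
Working downwards, an alive root state extends to a choice of one alive state per node such that all requests are met.
The copies of the chosen states form a clique of size $K$ in $\mc H-\mc Z$.

Let $\mc F_{\nu,v}$ be the set of all $f$ such that an alive state of $\nu$ meets the request $(v,f)$.
This family is down-closed and contains $0$.
We follow the quantity
\[
T_\nu:=\E_v\int_0^{U_\nu}\mu_s(\mc F_{\nu,v})\,\mathrm ds
\]
through the tree.
A leaf state $(v,f)$ with $f\notin\mc F_{\nu,v}$ is hit, and therefore $T_\nu\ge U_\nu-z_\nu$ for every leaf $\nu$.
We claim that every inner node $\nu$ satisfies
\begin{equation}\label{eq:step}
T_\nu\ge\sum_cT_c-3\gamma U_\nu-z_\nu ,
\end{equation}
where $c$ ranges over the children of $\nu$.

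To prove this, let $g_{c,v}(f):=\PP_d[f^{v,d}\in\mc F_{c,v^d}]$.
Its mean under $\mu_s$ equals $\E_d\,\mu_s(\mc F_{c,v^d})$, which is continuous, non-increasing, and equal to $1$ at $s=0$.
Let $\tau_{c,v}$ be the largest $s\in[0,U_c]$ for which this mean is at least $\gamma$.
The integral of the mean over $[0,U_c]$ is at most $\tau_{c,v}+\gamma U_c$.
Since $v^d$ is uniform on $W$, we get $T_c\le\E_v\tau_{c,v}+\gamma U_c$. Define
\[
s_v^*:=\Big(\sum_c(\tau_{c,v}-\gamma U_c)\Big)_+\le U_\nu,\qquad\delta_v:=1-\mu_{s_v^*}(\mc F_{\nu,v}),\qquad\delta:=\E_v\delta_v.
\]
By monotonicity,
\begin{equation}\label{eq:area}
T_\nu\ge\E_v[s_v^*(1-\delta_v)]\ge\sum_cT_c-2\gamma U_\nu-\delta U_\nu .
\end{equation}

We bound $\delta$ by running the experiment at $\nu$.
Let $\mc A$ be the event that $\tau_{c,v}-\gamma U_c\le\tilde s_c\le\tau_{c,v}$ for all $c$.
For each $v$, it has conditional probability $(\gamma/(1+\gamma))^b\ge\beta$.
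On $\mc A$ we have $\sum_cs_c\ge s_v^*$, and hence
\begin{equation}\label{eq:dead}
\PP\Big[\mc A\text{ and }\sum_cf_c\notin\mc F_{\nu,v}\Big]\ge\beta\delta .
\end{equation}
Let $\mc B$ be the event that $g_{c,v}(f_c)<\gamma/2$ for some $c$.
On $\mc A$ we have $s_c\le\tau_{c,v}$, so the mean of $g_{c,v}$ under $\mu_{s_c}$ is at least $\gamma$.
Its variance is zero if $s_c=0$, and the density of $\tilde s_c$ is at most $1/U_c\le r$.
Chebyshev's inequality gives
\[
\PP[\mc A\cap\mc B]\le\frac{4r}{\gamma^2}\sum_c\int_0^M\E_v\Var_{\mu_s}(g_{c,v})\,\mathrm ds .
\]
We choose $\xi$ by Lemma~\ref{lem:mix} with $\zeta=\gamma^3\beta/(4rB)$, so that $\PP[\mc A\cap\mc B]\le\gamma\beta$.

Condition on values of $v$, $y$ and the $\tilde s_c$ for which the event in \eqref{eq:dead} occurs and $\mc B$ does not.
The $d_c$ are still independent and uniform.
With probability $\prod_cg_{c,v}(f_c)\ge\beta$, all requests of the resulting state are met by alive states.
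The state itself is not alive, because $\sum_cf_c\notin\mc F_{\nu,v}$, so it must then be hit.
The experiment thus produces a hit state with probability at least $\beta^2(\delta-\gamma)$.
This means that $z_\nu\ge U_\nu(\delta-\gamma)$, and \eqref{eq:step} follows from \eqref{eq:area}.

The $U_\nu$ add up to $U$ on each level.
Combining the inequalities for all nodes gives
\[
T_{\rm root}\ge U-3\gamma LU-w(\mc Z)=(1-3\eta)U-w(\mc Z).
\]
It remains to show $\omega(\mc H-\mc Z)\ge K+T_{\rm root}-1$.
If $T_{\rm root}\le1$, the null states provide such a clique.
Otherwise, let $j:=\lceil T_{\rm root}\rceil-1\in[M]$.
Since $T_{\rm root}>j$, we have $\mu_s(\mc F_{{\rm root},v})>0$ for some $v$ and some $s>j$.
Every vector in the support of $\mu_s$ is at least $je$.
Hence, an alive root state offers $(v,f)$ with $f\ge je$.
Its clique of size $K$ can be extended by the bonus vertices $1,\dots,j$.
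\end{proof}

\subsection{The main theorem}\label{sec:assembly}
\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a $k_0$ such that the following holds for every integer $k\ge k_0$ and every $\eps\in(0,1/k_0]$.
\begin{enumerate}[(i)]
\item It is UG-hard to distinguish perfect graphs with $a_k\le\eps$ from perfect graphs with $a_k\ge(1-\eta)\Phi_k(\eps)$.
\item There is a perfect graph with $t_k\le\eps$ and $a_k\ge(1-\eta)\Phi_k(\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove the statements with $1-15\eta$ in place of $1-\eta$, where $1/\eta\ge20$ is an integer.
Let $\eps':=\max\{\eps,2/k^2\}$ and $A:=k\sqrt{2\eps'}\ge2$. Then
\begin{equation}\label{eq:Phi}
\Phi_k(\eps)=\frac\eps{\eps'}\cdot\frac{A-1}k .
\end{equation}
We construct $\mc H$ from a game $\Gamma$ with the parameters
\[
q:=\lceil\eta A\rceil,\qquad U:=A/q,\qquad B:=\eta^{-2},\qquad r:=\lfloor(1-3\eta)k/q\rfloor .
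\]
Here $1\le U\le M\le1/\eta$, and $M/(B-1)\le2\eta$.
Moreover, $k/q\ge1/(\eta\sqrt{2\eps'}+1/k)$ tends to infinity with $k_0$, whereas $L=O(\log(k/q))$.
By \eqref{eq:K} and Lemma~\ref{lem:perfect}, a sufficiently large $k_0=k_0(\eta)$ ensures that
\[
r\ge\max\{2,U\},\qquad qK\le k,\qquad qr\ge(1-4\eta)k,\qquad q\,(w(\mc H)-K)\le\eta k .
\]
Take $q$ copies of $\mc H$ and a clique of $k-qK$ vertices of weight $1$, and add all edges between these $q+1$ parts.
This graph is perfect and has weight at most $(1+\eta)k$.
Add one isolated vertex that brings the total weight to $n_0:=(1+6\eta)k\eps'/\eps$, and call the result $\mc G_0$.
Fix a positive $\xi\le\eta\eps'/(4B)$ for which Lemma~\ref{lem:sound} holds.

Suppose that a fractional labeling violates at most a fraction $\xi$ of the pairs.
Use the vector of Lemma~\ref{lem:complete} on each copy of $\mc H$, and set $x=1$ elsewhere.
Then $x(\mc Q)\le k$ for all cliques $\mc Q$ of $\mc G_0$, and
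\begin{equation}\label{eq:yes}
w^\top(e-x)\le\frac{A^2}{2qr}+2B\xi k\le\frac{\eps'k}{1-4\eta}+\frac{\eta\eps'k}2\le\frac{1+5.5\eta}{1+6\eta}\,\eps n_0 .
\end{equation}

Suppose next that $\val(\Gamma)\le\xi$ and that $\mc G_0-\mc Z$ is $k$-colorable.
Let $\mc Z_1,\dots,\mc Z_q$ and $\mc Z_0$ be the parts of $\mc Z$ in the copies of $\mc H$ and in the additional clique.
Clique numbers add up over these parts, so $|\mc Z_0|\ge\sum_{i=1}^q(\omega(\mc H-\mc Z_i)-K)$.
Lemma~\ref{lem:sound}, the bounds $q\le\eta A+1$ and $A\le2(A-1)$, and \eqref{eq:Phi} give
\begin{equation}\label{eq:no}
w(\mc Z)\ge(1-3\eta)A-q\ge(1-8\eta)(A-1)\ge(1-14\eta)\Phi_k(\eps)\,n_0 .
\end{equation}

We now remove the weights.
For fixed parameters and fixed $R$, each weight is one of finitely many positive constants divided by an integer that is polynomially bounded in $|W|$ and $D$.
After scaling, we can therefore round the weights to polynomially bounded integers, with an arbitrarily small fixed relative error.
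Substitute for each vertex a stable set whose size is its rounded weight.
This gives a perfect graph $\mc G$.
A maximum $k$-colorable subgraph contains each of these stable sets entirely or not at all.
Hence, \eqref{eq:no} shows that $a_k(\mc G)\ge(1-15\eta)\Phi_k(\eps)$ if $\val(\Gamma)\le\xi$.
Copying the entries of $x$ to the stable sets preserves the clique inequalities, and by \eqref{eq:yes} the copied vector has sum at least $(1-\eps)n$.

If $\val(\Gamma)\ge1-\xi$, then $x$ can be taken binary.
Its support is $k$-colorable by perfection, so $a_k(\mc G)\le\eps$.
This proves (i).
For (ii), take any game of value at most $\xi$ with the uniform fractional labeling, and apply Lemma~\ref{lem:lp}.
\end{proof}

If $k$ is much larger than $1/\sqrt\eps$, then the graphs in (ii) satisfy $p_k\le\eps$ and $a_k\ge(1-2\eta)\sqrt{2\eps}$.
Thus, the constant $2$ in the inequality $a_k^2\le2p_k$ cannot be lowered.

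\section{Hardness of the $k$-clique cover problem}\label{sec:cover}
We now show that the inequality $p_k\ge t_k^2/2$ is asymptotically optimal.
We encode a maximum coverage problem, in the spirit of Feige \cite{Feige}, in a perfect graph.
To keep the auxiliary vertices negligible, each element may lie in only $o(1/\eps)$ sets, while the coverage must be controlled up to $o(\eps^2)$.
We achieve this with a long-code test of the kind used in \cite{BK,DMR}.

\subsection{An overlap inequality}
For a function $g$ on a product space, the influence $\Inf_\ell(g)$ is the expected variance of $g$ when all coordinates other than $\ell$ are fixed.
It is convex in $g$.
The maximal correlation of two random variables $X$ and $X'$ is the largest correlation between a function of $X$ and a function of $X'$.
We use the following known result.

\begin{proposition}[{\cite[Theorem 1.14 and Proposition 1.15]{Mossel} and \cite{Borell}}]\label{prop:mossel}
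Let $(X,X')$ be a finitely supported pair with maximal correlation at most $\rho<1$, and let $\zeta>0$.
There is a $\tau>0$ such that the following holds for all $R$.
If $(x,x')$ consists of $R$ independent copies of $(X,X')$, the functions $g$ and $g'$ take values in $[0,1]$, and $\max_\ell\Inf_\ell(g)\le\tau$, then
\[
\E[g(x)g'(x')]\ge(\E g\cdot\E g')^{1/(1-\rho)}-\zeta .
\]
\end{proposition}
Mossel's lower bound is the probability that two $\rho$-correlated Gaussians lie in opposite half-lines of measures $\E g$ and $\E g'$, minus $\zeta$.
Borell's reverse hypercontractive inequality bounds this probability from below by the stated power.

Let $\Delta:=\lceil\eps^{-1/2}\rceil$.
Draw $x^1,\dots,x^\Delta\in\Z_\Delta^R$ such that $(x^1_\ell,\dots,x^\Delta_\ell)$ is a uniformly random permutation of $\Z_\Delta$, independently for each $\ell\in[R]$.
Given these vectors and a function $g:\Z_\Delta^R\to[0,1]$, let $Y_1,\dots,Y_\Delta$ be independent binary variables with means $g(x^1),\dots,g(x^\Delta)$.
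Write $Y_g:=\sum_iY_i$, and define
\[
\psi(j):=\eps j-(j-1)_+ .
\]
For $\eps\le1$ and $j\in\{0,\dots,\Delta\}$, we have $\eps-\Delta\le\psi(j)\le\eps$.

\begin{lemma}\label{lem:overlap}
Let $0<\eta\le1/20$, and let $\eps>0$ be sufficiently small in terms of $\eta$.
There is a $\tau>0$, independent of $R$, such that $\max_\ell\Inf_\ell(g)\le\tau$ implies $\E\psi(Y_g)\le(1+7\eta)\eps^2/2$.
\end{lemma}
\begin{proof}
Let $\mu:=\E g$, $z:=\Delta\mu$ and $\Omega:=\E(Y_g-1)_+$, so that $\E\psi(Y_g)=\eps z-\Omega$.
There is nothing to prove if $z<\eps/2$.
We first show that
\begin{equation}\label{eq:overlap}
\Omega\ge(1-5\eta)z^2/2\qquad\text{if }\eps/2\le z\le4\eps .
\end{equation}
We may assume $\Omega\le z^2/2$.
Let $\mc A_i$ be the event $Y_1+\dots+Y_i\ge1$. Then
\[
\Omega=\sum_{i=1}^{\Delta-1}\PP[Y_{i+1}=1\text{ and }\mc A_i],\qquad\PP[\mc A_i]\ge i\mu-\Omega .
\]
Consider an integer $i\in[\eta\Delta,(1-\eta)\Delta]$.
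For small $\eps$ we have $\Omega\le\eta^2z\le\eta i\mu$, and so $\PP[\mc A_i]\ge(1-\eta)i\mu$.

Let $\varphi$ be a function on $\Z_\Delta$ with mean $0$ and variance $1$.
Given $x^1_\ell,\dots,x^i_\ell$, the conditional mean of $\varphi(x^{i+1}_\ell)$ is $-\sum_{j\le i}\varphi(x^j_\ell)/(\Delta-i)$.
The variance of this expression is $i/((\Delta-1)(\Delta-i))\le1/(\eta\Delta)$.
Hence, the maximal correlation of $x^{i+1}_\ell$ and $(x^1_\ell,\dots,x^i_\ell)$ is at most $\rho:=(\eta\Delta)^{-1/2}$.

Apply Proposition~\ref{prop:mossel} to $g(x^{i+1})$ and $g':=1-\prod_{j\le i}(1-g(x^j))$, with $\zeta:=\eta\eps^4/2$.
We take the smallest of the resulting values of $\tau$ over all $i$.
Note that $\E g\cdot\E g'=\mu\PP[\mc A_i]\ge\mu^2\ge\eps^4$, and that $\eps^{4\rho/(1-\rho)}\to1$ as $\eps\to0$.
For small $\eps$, we obtain
\[
\PP[Y_{i+1}=1\text{ and }\mc A_i]\ge(1-\eta)\mu\,\PP[\mc A_i]\ge(1-\eta)^2i\mu^2 .
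\]
For large $\Delta$, the integers $i$ in our range add up to at least $(1-3\eta)\Delta^2/2$.
This proves \eqref{eq:overlap}.
For $z\in[\eps/2,4\eps]$, it follows that $\eps z-\Omega\le\eps^2/(2(1-5\eta))\le(1+7\eta)\eps^2/2$.

Finally, let $z>4\eps$ and $s:=4\eps/z$.
The variable $Y_{sg}$ is obtained by retaining each index with $Y_i=1$ independently with probability $s$.
Thus, $\E(Y_{sg}-1)_+\le s\Omega$.
The influences of $sg$ are at most $\tau$, so \eqref{eq:overlap} applied to $sg$ gives $\Omega\ge2(1-5\eta)\eps z\ge\eps z$.
\end{proof}

\subsection{The reduction}
\begin{theorem}\label{thm:cover}
For every $\eta>0$ there is an $\eps_0>0$ such that the following holds for every $\eps\in(0,\eps_0]$.
\begin{enumerate}[(i)]
\item Given a perfect graph and an integer $k$, it is UG-hard to distinguish $p_k\ge\eps$ from $p_k\le(1+\eta)\eps^2/2$.
\item There are an integer $k$ and a perfect graph with $t_k\ge\eps$ and $p_k\le(1+\eta)\eps^2/2$.
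\end{enumerate}
\end{theorem}
\begin{proof}
By adjusting $\eps$ and $\eta$, it suffices to obtain the thresholds $(1-\eta)\eps$ and $(1+11\eta)\eps^2/2$ for rational $\eta\le1/20$ and small rational $\eps$.
We assume that Lemma~\ref{lem:overlap} applies and that $\eps\Delta\le\eta/2$.
Let $\kappa:=\eta\eps/(4\Delta^2)$, and let $C$ be a multiple of $\Delta$ with $\Delta^3/C\le\eta\eps^2$.

\emph{Construction.}
Given a game $\Gamma$, the set of \emph{items} is $\mc I:=[C]\times W\times\Z_\Delta^R$.
Let $q:=|\mc I|/\Delta$.
A random \emph{pattern} consists of the following independent choices:
\begin{itemize}
\item a uniformly random partition of $[C]$ into ordered $\Delta$-tuples;
\item independent uniform indices $d_1,\dots,d_\Delta\in[D]$;
\item vectors $b^1,\dots,b^\Delta$, obtained by drawing $x^1,\dots,x^\Delta$ as above and then replacing each entry, independently with probability $\kappa$, by a uniform element of $\Z_\Delta$.
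\end{itemize}
For each tuple $(c_1,\dots,c_\Delta)$ of the partition, each $v\in W$ and each $y\in\Z_\Delta^R$, the pattern has the \emph{block}
\[
\big\{\big(c_i,\ v^{d_i},\ (y+b^i)^{v,d_i}\big):i\in[\Delta]\big\}.
\]
For fixed $i$, the map $(v,y)\mapsto(v^{d_i},(y+b^i)^{v,d_i})$ is a bijection.
Hence, the $q$ blocks of a pattern partition $\mc I$.
List the patterns with multiplicities proportional to their probabilities, such that the length $k$ of the list makes $\eps k$ an integer.
For fixed $R$, this can be done with $k=O(D^\Delta)$.

Start with the complete $k$-partite graph that has one part for each entry of the list, with one vertex for each block of that entry.
For each item, add a clique of $\eps k$ new vertices, and join it completely to the $k$ blocks containing the item.
We call the resulting clique of size $(1+\eps)k$ an \emph{item clique}.
The graph $\mc G$ is obtained by gluing along cliques, so it is perfect.
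It has $n=(1+\eps\Delta)kq$ vertices.

A clique with more than $k$ vertices contains a new vertex, and so it lies in the item clique of that vertex.
Consider disjoint cliques of this kind, and let $\mc S$ be the set of their items.
Their value in \eqref{eq:packing} is at most $\eps k|\mc S|-k|\mc S|$ plus the number of block vertices meeting $\mc S$.
For every $\mc S\subseteq\mc I$, this bound is attained by assigning each such block to one of its items in $\mc S$.
Let $Y_{\mc S}$ be the number of items of $\mc S$ in a uniformly random block vertex.
Since $\E Y_{\mc S}=|\mc S|/q$, we conclude that
\begin{equation}\label{eq:pk}
p_k(\mc G)=\frac1{1+\eps\Delta}\max_{\mc S\subseteq\mc I}\E\psi(Y_{\mc S}).
\end{equation}
In a random block, the vectors $y+b^i$ have the same joint distribution as the $b^i$.

\emph{Completeness.}
Suppose that a labeling $\lambda$ satisfies at least a fraction $1-\xi$ of the pairs, where $\xi\le\kappa$.
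Take $\mc S:=\{(c,v,x):x_{\lambda(v)}=0\}$.
We have $Y_{\mc S}=1$ whenever all pairs $(v,d_i)$ are satisfied and no entry in coordinate $\lambda(v)$ is replaced.
Thus, $\E\psi(Y_{\mc S})\ge\eps-\Delta^2(\xi+\kappa)\ge(1-\eta/2)\eps$, and \eqref{eq:pk} gives $p_k(\mc G)\ge(1-\eta)\eps$.

\emph{Soundness.}
Suppose that $\val(\Gamma)\le\xi$, and fix $\mc S\subseteq\mc I$.
Let $h_v(x)$ be the probability that $(c,v,x')\in\mc S$, where $c\in[C]$ is uniform and $x'$ arises from $x$ by the replacement step above.
The standard bound for noisy influences gives $\sum_\ell\Inf_\ell(h_v)\le1/\kappa$, see \cite{OD}.
Let $g_v(x):=\E_d\,h_{v^d}(x^{v,d})$.

Replace the distinct indices $c_1,\dots,c_\Delta$ of a random block by independent uniform ones.
This changes their distribution by at most $\Delta^2/C$ in total variation.
Conditionally on $v$, the number of indices $i$ whose item lies in $\mc S$ then has the distribution of $Y_{g_v}$. Hence,
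\begin{equation}\label{eq:indep}
\E\psi(Y_{\mc S})\le\E_v\E\psi(Y_{g_v})+\eta\eps^2 .
\end{equation}
Let $\tau$ be as in Lemma~\ref{lem:overlap}.
Call $v$ bad if $\Inf_{\ell_v}(g_v)>\tau$ for some label $\ell_v$.
By convexity, a bad $v$ satisfies $\Inf_{\pi_{v,d}(\ell_v)}(h_{v^d})\ge\tau/2$ for at least a fraction $\tau/2$ of the indices $d$.
Let $\mc L_v$ consist of the labels $\ell$ with $\Inf_\ell(h_v)\ge\tau/2$, together with $\ell_v$ if $v$ is bad.
Then $|\mc L_v|\le J:=1+2/(\kappa\tau)$.
By Lemma~\ref{lem:list}, the fraction of bad $v$ is at most $2J^2\xi/\tau$.
We choose $\xi\le\kappa$ so small that this is at most $\eta\eps$.
This choice does not depend on $R$.
As $\psi\le\eps$, the bad $v$ contribute at most $\eta\eps^2$ to \eqref{eq:indep}.
Lemma~\ref{lem:overlap} and \eqref{eq:pk} now give $p_k(\mc G)\le(1+11\eta)\eps^2/2$, which proves (i).

For (ii), take any game of value at most $\xi$, and let $x$ be feasible in Lemma~\ref{lem:lp}.
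The entries of $e-x$ add up to at least $\eps k$ on each of the $\Delta q$ item cliques, and each vertex lies in at most $\Delta$ of them.
Therefore, $t_k(\mc G)\ge\eps kq/n\ge(1-\eta)\eps$.
\end{proof}

The two reductions show that the gaps of $\theta_k$ are shared by every efficiently computable bound.

\begin{corollary}\label{cor:optimal}
Assume the Unique Games Conjecture and $\mc P\ne\mc{NP}$.
Let $b(\mc G,k)$ be computable in polynomial time on perfect graphs.
\begin{enumerate}[(i)]
\item If $b(\mc G,k)\ge\alpha_k(\mc G)$ for all perfect $\mc G$, then for $\eta,k,\eps$ as in Theorem~\ref{thm:main}, some perfect graph has $b(\mc G,k)\ge(1-\eps)n$ and $a_k(\mc G)\ge(1-\eta)\Phi_k(\eps)$.
\item If $b(\mc G,k)\le\Psi_k(\overline{\mc G})$ for all perfect $\mc G$ and all $k$, then for $\eta,\eps$ as in Theorem~\ref{thm:cover}, some perfect graph and some $k$ have $b(\mc G,k)\le(1-\eps)n$ and $p_k(\mc G)\le(1+\eta)\eps^2/2$.
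\end{enumerate}
\end{corollary}
\begin{proof}
Otherwise, comparing $b(\mc G,k)$ with $(1-\eps)n$ would solve the corresponding gap problem.
Both reductions leave a constant margin in the completeness case, so a rational threshold can be used for this comparison.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the asymptotic worst case of both inequalities in $\alpha_k(\mc G)\le\theta_k(\mc G)\le\Psi_k(\overline{\mc G})$ on nearly $k$-colorable perfect graphs.
If the SDP bound equals $(1-\eps)n$, then the fraction of uncolored vertices can be as large as $(1+o(1))\Phi_k(\eps)$ for large $k$ and small $\eps$, but no larger.
When $k$ is unrestricted, the relative saving of an optimal $k$-clique cover can be as small as $(1+o(1))\eps^2/2$, but no smaller.
In both cases, an asymptotically better guarantee is UG-hard to obtain.

Three questions remain open.
First, our bounds do not determine the exact threshold for small $k$, or for $\eps$ bounded away from zero.
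In particular, they do not determine the best approximation ratio for $\alpha_k$ on perfect graphs.
Second, Theorem~\ref{thm:cover} lets $k$ grow with the input, and the analogue of $\Phi_k$ for the $k$-clique cover problem with fixed $k$ is not determined here.
Third, it would be interesting to know on which classes of perfect graphs the square-root loss can be replaced by a loss that is linear in $\eps$, uniformly in $k$.

\begin{thebibliography}{99}\small
\bibitem{AKKLR} L.~Addario-Berry, W.~Kennedy, A.~King, Z.~Li, and B.~Reed. Finding a maximum-weight induced $k$-partite subgraph of an $i$-triangulated graph. \emph{Discrete Appl. Math.}, 158:765--770, 2010.
\bibitem{AHK} R.~Aharoni, R.~Holzman, and M.~Krivelevich. On a theorem of Lov\'asz on covers in $r$-partite hypergraphs. \emph{Combinatorica}, 16:149--174, 1996.
\bibitem{BK} N.~Bansal and S.~Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In \emph{Proc. ICALP}, 2010.
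\bibitem{BS} M.~Barkel and R.~Sotirov. Improved semidefinite programming bounds for the maximum $k$-colorable subgraph problem. arXiv:2605.02456, 2026.
\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.
\bibitem{CCOT} M.~K. de~Carli Silva, G.~Coutinho, T.~Oliveira, and L.~Tun\c{c}el. On some $k$-fold generalizations of Lov\'asz theta and their sandwich theorems. arXiv:2609.06312, 2026.
\bibitem{CPTT} P.~Charbit, I.~Penev, S.~Thomass\'e, and N.~Trotignon. Perfect graphs of arbitrarily large clique-chromatic number. \emph{J. Combin. Theory Ser. B}, 116:456--464, 2016.
\bibitem{DF} I.~DeHaan and Z.~Friggstad. Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs. arXiv:2406.18835, 2024.
\bibitem{DMR} I.~Dinur, E.~Mossel, and O.~Regev. Conditional hardness for approximate coloring. \emph{SIAM J. Comput.}, 39:843--873, 2009.
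\bibitem{DS} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Ann. of Math.}, 162:439--485, 2005.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45:634--652, 1998.
\bibitem{Friedgut} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35, 1998.
\bibitem{FHN} T.~Fukunaga, M.~M. Halld\'orsson, and H.~Nagamochi. ``Rent-or-buy'' scheduling and cost coloring problems. In \emph{Proc. FSTTCS}, 2007.
\bibitem{Greene} C.~Greene. Some partitions associated with a partially ordered set. \emph{J. Combin. Theory Ser. A}, 20:69--79, 1976.
\bibitem{GK} C.~Greene and D.~J. Kleitman. The structure of Sperner $k$-families. \emph{J. Combin. Theory Ser. A}, 20:41--68, 1976.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
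\bibitem{GSS} V.~Guruswami, S.~Sachdeva, and R.~Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. \emph{SIAM J. Discrete Math.}, 29:36--58, 2015.
\bibitem{Khot} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{Proc. STOC}, 2002.
\bibitem{KR} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{J. Comput. System Sci.}, 74:335--349, 2008.
\bibitem{KSV} O.~Kuryatnikova, R.~Sotirov, and J.~C. Vera. The maximum $k$-colorable subgraph problem and related problems. \emph{INFORMS J. Comput.}, 34:656--669, 2022.
\bibitem{Lovasz75} L.~Lov\'asz. On minimax theorems of combinatorics (in Hungarian). \emph{Mat. Lapok}, 26:209--264, 1975.
\bibitem{Lovasz83} L.~Lov\'asz. Perfect graphs. In \emph{Selected Topics in Graph Theory 2}, pages 55--87. Academic Press, 1983.
\bibitem{Mossel} E.~Mossel. Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.}, 19:1713--1756, 2010.
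\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OpenAI} OpenAI. The Unique Games Theorem. Preprint, \url{github.com/openai/math}, September 2026.
\bibitem{YG} M.~Yannakakis and F.~Gavril. The maximum $k$-colorable subgraph problem for chordal graphs. \emph{Inform. Process. Lett.}, 24:133--137, 1987.
\end{thebibliography}

\end{document}
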